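\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Estimating all the norms of a log-concave vector from one sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a centred log-concave random vector in $\R^d$ whose law is unknown, let $p\ge1$ and let $1/d\le\eps\le1/2$. We prove that $N=\exp(c(p)\eps^{-1}\log^{7/2}(ed))$ independent copies of $X$ determine $(\E\|X\|^p)^{1/p}$ up to a factor of $1\pm\eps$, simultaneously for \emph{all} norms on $\R^d$, with probability at least $9/10$. When $C/d\le\eps\le c$, every procedure needs at least $(\eps d)^{c/\eps}$ points. In that range, and for fixed $p$, the logarithm of the optimal sample size is therefore $1/\eps$ up to a power of $\log d$. Empirical and trimmed means need $e^{cd}$ points for the same task.

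The upper bound follows from a stronger statement: the law of $X$ can be recovered in the convex order, up to a dilation by $1+\eps$ and a small additive error. In particular, for fixed $\eps$, quasi-polynomially many uniform points in a centred convex body yield a second body such that the $(1+\eps)$-dilate of either contains $99\%$ of the other. The results concern sample size only; our procedure is not computationally efficient.
\end{abstract}

\section{Introduction}
Given a centred probability measure $\mu$ on $\R^d$, a normed space $E$ and $p\ge1$, consider
$$
B(L_p(\mu;E))=\Big\{T:\R^d\to E\ \text{ linear}\ :\ \int_{\R^d}\|Tx\|_E^p\,d\mu(x)\le1\Big\}.
$$
For $E=\R$ this is the $L_p$ unit ball of $\mu$, the polar of its $L_p$-centroid body. It is determined by the one-dimensional marginals of a random vector $X$ with law $\mu$, one marginal at a time. As $E$ varies, these balls record $\E\|X\|^p$ for every seminorm on $\R^d$, or equivalently, the $p$-th moment of every supremum $\sup_{v\in V}|\inr{X,v}|$. Such quantities identify, up to scale, the symmetric convex sets that carry the measure, and much of asymptotic geometric analysis is concerned with them.

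Suppose that $\mu$ has a log-concave density but is otherwise unknown, and that we observe independent copies $X_1,\dots,X_N$ of $X$. The scalar ball can be recovered from very few points. Gu\'edon and Rudelson \cite{GuR} showed that the empirical mean succeeds with $c(p,\eps)d^{p/2}\log d$ points, and Mendelson found that trimming makes the sample size linear in the dimension.

\begin{Theorem}[\cite{Men}]\label{thm:Men}
Let $X$ be isotropic and log-concave, $p\ge2$, $0<\eps<1$ and $N\ge c_1^pd\eps^{-2}\log(2/\eps)$. With probability at least $1-2\exp(-c_2\eps^2N)$, a trimmed mean of $(|\inr{X_i,v}|^p)_{i=1}^N$ is within a factor of $1\pm\eps$ of $\E|\inr{X,v}|^p$ for all $v\in\R^d$.
\end{Theorem}

Bartl and Mendelson \cite{BM} obtained a version with no logarithm and for arbitrary symmetric sets of directions. They also explain one motivation for the problem, a question of V.~Milman on telling log-concave measures apart by sampling. We ask whether one sample can recover the balls $B(L_p(\mu;E))$ for all $E$ at once.

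\begin{Question}\label{qu:main}
What is the smallest $N=N(d,p,\eps)$ for which there is a mapping $\Phi$ with the following property? For every centred log-concave $X$ in $\R^d$, with probability at least $9/10$, every seminorm on $\R^d$ satisfies
\begin{equation}\label{eq:goal}
(1-\eps)(\E\|X\|^p)^{1/p}\le\Phi\big((X_i)_{i=1}^N,\|\cdot\|\big)\le(1+\eps)(\E\|X\|^p)^{1/p}.
\end{equation}
\end{Question}

The seminorm may be chosen after the sample has been seen, and this rules out every functional of the values $(\|X_i\|)_{i=1}^N$. Indeed, let $X$ be uniform in the Euclidean ball, let $N\ge d$ and put $\theta_i=X_i/|X_i|$. The norm whose unit ball is ${\rm conv}(\pm\theta_i)$ agrees with the Euclidean norm $|\cdot|$ on the sample. However, $\|x\|\ge|x|^2/\max_i|\inr{x,\theta_i}|$, so $\E\|X\|\ge c\sqrt{d/\log(2N)}$, while $|X|\le1$. Hence the empirical mean, the trimmed mean and the median of means all require $N\ge e^{cd}$, even for $\eps=1/2$.

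Two other approaches come to mind. One is to estimate the covariance and replace $X$ by a gaussian vector. By the comparison theorems of Eldan and Lehec \cite{EL} and of Bizeul and Klartag \cite{BK}, combined with \cite{BKL}, this gives every $\E\|X\|$ up to a factor of $C\sqrt{\log(ed)}$. The cube and the $\ell_\infty$ norm show that this factor is really lost. The other approach is to estimate the density, but the minimax rate in that problem is no better than $N^{-c/d}$ \cite{KS}. To our knowledge, no bound on $N(d,p,\eps)$ that is subexponential in $d$ was known, even for $p=1$ and $\eps=1/2$.

Our main result is that quasi-polynomially many points suffice. For fixed $p$, it also identifies $\log N(d,p,\eps)$ up to a power of $\log d$, from constant accuracy down to accuracy of order $1/d$.

\begin{Theorem}\label{thm:main}
There are absolute constants $c_1,\dots,c_4$ such that for all $d\ge1$ and $p\ge1$:
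\begin{description}
\item{$(a)$} If $0<\eps\le1/2$ then
$$
N(d,p,\eps)\le\exp\Big(\frac{c_1}{\eps}\,\log(ed)\,\big(p+\log(ed/\eps)\big)^{5/2}\Big).
$$
One may take $\Phi=(\int\|x\|^pd\hat\mu)^{1/p}$, where $\hat\mu$ is a centred log-concave measure constructed from the sample.
\item{$(b)$} If $c_2/d\le\eps\le c_3$ then
$$
N(d,p,\eps)\ge\exp\Big(\frac{c_4}{\eps}\,\log(\eps d)\Big).
$$
This remains true if $X$ is known to be uniform in a symmetric convex body and \eqref{eq:goal} is required only for norms.
\end{description}
\end{Theorem}

Thus, on the event of Part $(a)$, every normed space $E$ satisfies
$$
(1-\eps)B(L_p(\hat\mu;E))\subset B(L_p(\mu;E))\subset(1+\eps)B(L_p(\hat\mu;E)).
$$

Neither symmetry nor homogeneity of the test functions is essential here, and the natural setting for Part $(a)$ is the convex order.

\begin{Definition}
Let $\cF$ be the class of convex $1$-Lipschitz functions on $(\R^d,|\cdot|)$. For integrable random vectors $Y$ and $Z$ put
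$$
\rho(Y,Z)=\sup_{f\in\cF}\big(\E f(Y)-\E f(Z)\big).
$$
Let $\cL_d$ be the family of (laws of) centred log-concave vectors in $\R^d$ whose covariance lies between $I/4$ and $I$.
\end{Definition}

Note that $\rho(Y,Z)=0$ precisely when $Z$ dominates $Y$ in the convex order, and that $\cL_d$ contains all the isotropic log-concave vectors. The procedure selects a member of a fixed list, in the manner of Yatracos' minimum distance estimate \cite{Yat}.

\begin{framed}
Fix random vectors $Y_1,\dots,Y_M$ and parameters $a>1$, $\delta>0$. For each pair $(j,k)$ fix $f_{jk}\in\cF$ with
$$
\E f_{jk}(Y_j/a)-\E f_{jk}(aY_k)\ge\rho(Y_j/a,aY_k)-\delta.
$$
Call $Y_l$ \emph{admissible} if each of the $M^2$ functions $f=f_{jk}$ satisfies
$$
\E f(Y_l/a)-2\delta\le\frac1N\sum_{i=1}^Nf(X_i)\le\E f(aY_l)+2\delta .
$$
Let $\hat X$ be the first admissible vector in the list, or $Y_1$ if there is none.
\end{framed}

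Expectations that involve $\hat X$ are always taken with the sample held fixed.

\begin{Theorem}\label{thm:cx}
There are absolute constants $c_1,c_2$ with the following property. Let $0<\eps,\eta\le1/2$ and $\emptyset\ne\mathcal M\subset\cL_d$, and set $a=1+\eps/4$ and $\delta=\eta/8$. There are $Y_1,\dots,Y_M\in\mathcal M$ such that if $X\in\mathcal M$ and
$$
N\ge\exp\Big(\frac{c_1}{\eps}\log(ed)\log^{5/2}(ed/\eta)\Big),
$$
then with probability at least $1-2\exp(-c_2\eta^2N)$, every convex $1$-Lipschitz function $f$ satisfies
$$
\E f(X)\le\E f\big((1+\eps)\hat X\big)+\eta\qquad\text{and}\qquad\E f(\hat X)\le\E f\big((1+\eps)X\big)+\eta .
$$
\end{Theorem}

The additive error is cheap: taking $\eta=d^{-100}$ rather than $\eta=1/2$ changes only the constant in the exponent.

Goyal and Rademacher \cite{GoR} proved that learning a convex body from uniform points, up to a small symmetric difference, takes at least $2^{c\sqrt d}$ points. Theorem \ref{thm:cx} shows that far fewer are needed once a small fixed dilation is allowed, as in the partial containment distance of \cite{BK}.

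\begin{Corollary}\label{cor:bodies}
Let $0<\eps,\beta\le1/2$ and $N\ge\exp\big(c\eps^{-1}\log(ed)\log^{5/2}(ed/(\eps\beta))\big)$. There is a procedure which, given $N$ independent uniform points in a convex body $K\subset\R^d$ with barycentre at the origin, returns a convex body $\hat K$ such that with probability at least $9/10$,
$$
\vol\big(K\cap(1+\eps)\hat K\big)\ge(1-\beta)\vol(K)\quad\text{and}\quad\vol\big(\hat K\cap(1+\eps)K\big)\ge(1-\beta)\vol(\hat K).
$$
\end{Corollary}

Throughout, $c,C,c_1,\dots$ are positive absolute constants that need not be the same at each occurrence. We write $G$ for a standard gaussian vector and $\gamma$ for its law. Inequalities between symmetric matrices refer to the positive semidefinite order. A \emph{gauge} is a finite, nonnegative, convex and positively homogeneous function. Procedures are assumed to be measurable.

\vskip0.3cm
Theorem \ref{thm:Men} holds because the class of test functions is small. Here that class is enormous, and we show instead that the class of \emph{measures} is small. Write $X=F(G)$, where $F$ is the Brenier map, and smooth $F$ by running the Ornstein--Uhlenbeck semigroup for a time $t$. Smoothing moves $X$ down in the convex order. The key fact is that a dilation by $1+t\cdot{\rm polylog}(d)$ makes up for the loss, apart from a small additive error. The loss is of order $t$, rather than $\sqrt t$, because the Jacobian of $F$ is symmetric and positive. The smoothed map is nearly a polynomial of degree about $1/t$, and polynomials can be counted.

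Section \ref{sec:smooth} carries this out, Section \ref{sec:select} deduces the upper bounds, and Section \ref{sec:lower} proves the lower bound.

\section{Smoothing in the convex order}\label{sec:smooth}
In this section $0<\eps,\eta\le1/2$ and $\ell=\log(ed/\eta)$. Our aim is the following entropy estimate, in which no sample appears.

\begin{Theorem}\label{thm:entropy}
The family $\cL_d$ can be partitioned into $M$ cells, where
$$
\log M\le\exp\big(c\,\eps^{-1}\ell^{5/2}\log(ed)\big),
$$
so that $\rho(Y,(1+\eps)Z)\le\eta$ whenever $Y$ and $Z$ are in the same cell.
\end{Theorem}

We use two recent results. The first is the solution of the Kannan--Lov\'asz--Simonovits conjecture. We quote it from Bizeul, Klartag and Lehec, whose proof builds on work of Song and Zhang.

\begin{Theorem}[{\cite[Theorem 1.1]{BKL}}]\label{thm:KLS}
There is an absolute constant $\kappa\ge1$ such that $\var w(X)\le\kappa^2\,\E|\nabla w(X)|^2$ for every log-concave $X$ with covariance at most $I$ and every Lipschitz function $w$.
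\end{Theorem}

The second is the lower gaussian comparison of Bizeul and Klartag, with the Poincar\'e constant in their statement bounded by Theorem \ref{thm:KLS}.

\begin{Theorem}[{\cite[Theorem 1.5]{BK}}]\label{thm:BK}
If $X$ is isotropic and log-concave in $\R^n$, $n\ge2$, then every gauge satisfies $\E\|G\|\le C\sqrt{\log n}\,\E\|X\|$.
\end{Theorem}

The following properties of $\rho$ will be used freely. For $a>0$, and for any coupling of $Y$ and $Z$,
$$
\rho(Y,Z)\le\rho(Y,V)+\rho(V,Z),\qquad\rho(aY,aZ)=a\rho(Y,Z),\qquad\rho(Y,Z)\le\E|Y-Z| .
$$

Call $X\in\cL_d$ \emph{regular} if its density is $e^{-W}$, where $W$ is smooth and $\alpha I\le\nabla^2W\le\alpha^{-1}I$ for some $\alpha>0$. Every $X\in\cL_d$ can be coupled with a regular $X'\in\cL_d$ for which $\E|X-X'|$ is arbitrarily small. To obtain $X'$, convolve the density with a narrow gaussian, multiply it by a wide one, and restore the mean and the covariance by an affine map close to the identity.

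For a regular $X$, let $F=\nabla\varphi$, with $\varphi$ convex, be the Brenier map that transports $\gamma$ to the law of $X$. Put $H=\nabla^2\varphi$. The map $F$ is a smooth diffeomorphism \cite{Caf92,CF}, and Caffarelli's contraction theorem \cite{Caf00}, applied to $F$ and $F^{-1}$, gives $\alpha^{1/2}I\le H\le\alpha^{-1/2}I$. These bounds serve only to justify calculations, and no estimate below depends on $\alpha$. Set
$$
F_t(x)=P_tF(x)=\E F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big).
$$

\begin{Theorem}\label{thm:sandwich}
There is $t=t(d,\eps,\eta)$, with $c\eps\ell^{-3/2}\le t\le1$, such that every regular $X\in\cL_d$ satisfies
$$
\rho\big(F_t(G),X\big)=0\qquad\text{and}\qquad\rho\big(X,(1+\eps)F_t(G)\big)\le2\eta .
$$
\end{Theorem}

The proof needs two lemmas. The first is known: it is contained in Brazitikos \cite[Corollary 1.3]{Bra}. We include a short derivation from Theorem \ref{thm:BK}.

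\begin{Lemma}\label{lem:gauss}
There is $1\le\tau\le C\sqrt\ell$ such that $\rho(G/\tau,X)\le\eta$ for every $X\in\cL_d$.
\end{Lemma}

\begin{proof}
Suppose first that $X$ is isotropic, and let $f\in\cF$. Both $X$ and $G$ are centred, so after subtracting an affine function we may assume that $f\ge f(0)=0$ and that $f$ is $2$-Lipschitz. Put $A=\E f(X)+\eta/2$ and $n=\lceil64/\eta^2\rceil$, and let $\|\cdot\|$ be the gauge on $(\R^d)^n$ whose unit ball is $\{(x_i):n^{-1}\sum_if(x_i)\le A\}$. Since $f(x/r)\le f(x)/r$ for $r\ge1$,
$$
\|(x_i)\|\le1+\frac1{An}\sum_{i=1}^nf(x_i).
$$
Independent copies of $X$ therefore satisfy $\E\|(X_i)\|\le2$. By Theorem \ref{thm:BK} in dimension $dn$ and Markov's inequality, for $\tau_0=C\sqrt{\log(dn)}\ge1$ we have $n^{-1}\sum_if(G_i/\tau_0)\le A$ with probability at least $1/2$. The variance of this average is at most $4/n\le\eta^2/16$, so it is within $\eta/2$ of its mean with probability at least $3/4$. Hence $\E f(G/\tau_0)\le\E f(X)+\eta$.

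If $X\in\cL_d$ has covariance $\Sigma$, apply this to $\Sigma^{-1/2}X$ and $f(\Sigma^{1/2}\cdot)\in\cF$. As $\Sigma\ge I/4$, Jensen's inequality gives $\E f(G/(2\tau_0))\le\E f(\Sigma^{1/2}G/\tau_0)$, and we take $\tau=2\tau_0$.
\end{proof}

The second lemma shows that $H(G)$ rarely has a large eigenvalue. Mikulincer and Shenfeld \cite{MS} proved estimates of this kind for the Brownian transport map, but we need a map whose Jacobian is symmetric and positive. The operator $\cA$ below, its Bochner inequality and the differentiated Monge--Amp\`ere equation come from the work of Kolesnikov \cite{Kol} and of Klartag and Kolesnikov \cite{KK}.

\begin{Lemma}\label{lem:H}
If $X\in\cL_d$ is regular and $s\ge1$ is an integer, then $\E\tr H(G)^{2s}\le d(12\kappa s)^{2s}$.
\end{Lemma}

\begin{proof}
Unless indicated otherwise, expectations are with respect to $\gamma$. Write $m_q=\E\tr H^q$ and define
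$$
\cA u={\rm div}(H^{-1}\nabla u)-\inr{x,H^{-1}\nabla u},\qquad\Gamma(u)=\inr{H^{-1}\nabla u,\nabla u}.
$$
Thus $\cA$ is the weighted Laplacian associated with the measure $\gamma$ and the complete Riemannian metric $H$. It is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{BGL}, where it satisfies $-\E u\cA u=\E\Gamma(u)$.

\emph{Step 1: a spectral gap.} Let $u\in C_c^\infty$, $w=u\circ F^{-1}$ and $\xi=H^{-1}\nabla u=\nabla w(F)$. Two gaussian integrations by parts give
$$
\E(\cA u)^2=\E|\xi|^2+\E\tr\big((D\xi)^2\big).
$$
Here $D\xi=\nabla^2w(F)H$ is similar to a symmetric matrix, so the last term is nonnegative. By Theorem \ref{thm:KLS},
$$
\E(\cA u)^2\ge\E|\nabla w(X)|^2\ge\kappa^{-2}\var(u).
$$
The inequality between the two ends extends to the domain of the closure of $\cA$. Hence the spectrum of $-\cA$ on mean-zero functions lies in $[1/\kappa,\infty)$, and
\begin{equation}\label{eq:gap}
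\var(u)\le\kappa\,\E\Gamma(u).
\end{equation}
Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ on the unit ball. Applying \eqref{eq:gap} to $\chi_Ru$ and letting $R\to\infty$ extends it to all bounded smooth $u$.

\emph{Step 2: the energy of $H^s$.} The change of variables formula reads
$$
\log\det H=W(F)-|x|^2/2+{\rm const}.
$$
The third derivatives of $\varphi$ are symmetric, so the vector with coordinates $\sum_i\partial_i(H^{-1})_{ij}$ equals $-H^{-1}\nabla\log\det H=H^{-1}x-\nabla W(F)$. Therefore
$$
\cA u=\tr(H^{-1}\nabla^2u)-\inr{\nabla W(F),\nabla u}.
$$
Differentiate the change of variables formula twice. With $\cA$ acting on each entry,
$$
\cA H=-I+H\,\nabla^2W(F)\,H+Q\ge-I,
$$
because $Q_{ij}=\tr(H^{-1}\partial_iH\,H^{-1}\partial_jH)$ is a Gram matrix. For the bounded function $u=\tr H^{2s}/(2s)$ it follows that
\begin{equation}\label{eq:Au}
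\cA u=\tr(H^{2s-1}\cA H)+S\ge-\tr H^{2s-1}+S,
\end{equation}
where $S=\sum_{k,l}(H^{-1})_{kl}\tr\big(\partial_k(H^{2s-1})\,\partial_lH\big)$.

At a given point, choose orthonormal coordinates in which $H={\rm diag}(\lambda_i)$. Reading difference quotients as derivatives when $\lambda_i=\lambda_j$, we have
\begin{align*}
S&=\sum_{i,j,k}\frac{(\partial_kH_{ij})^2}{\lambda_k}\cdot\frac{\lambda_i^{2s-1}-\lambda_j^{2s-1}}{\lambda_i-\lambda_j}\ge0,\\
\sum_{i,j}\Gamma\big((H^s)_{ij}\big)&=\sum_{i,j,k}\frac{(\partial_kH_{ij})^2}{\lambda_k}\Big(\frac{\lambda_i^{s}-\lambda_j^{s}}{\lambda_i-\lambda_j}\Big)^2\le\frac{s^2}{2s-1}\,S\le sS .
\end{align*}
The first inequality in the second line is Cauchy--Schwarz, applied to the average of $sy^{s-1}$ over the interval between $\lambda_i$ and $\lambda_j$.

Since $\nabla W\circ F$ is Lipschitz, the functions $\cA\chi_R$, $R\ge1$, are uniformly bounded, and $\cA\chi_R$ vanishes on the ball of radius $R$. Thus $\E\chi_R\cA u=\E u\cA\chi_R\to0$, and \eqref{eq:Au} together with Fatou's lemma gives $\E S\le m_{2s-1}$. Summing \eqref{eq:gap} over the entries of $H^s$,
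\begin{equation}\label{eq:varH}
m_{2s}\le\|\E H^s\|_{HS}^2+\kappa s\,m_{2s-1}.
\end{equation}

\emph{Step 3: the mean of $H^s$.} For a unit vector $v$ we have $\E\inr{Hv,v}=\E\inr{F(G),v}\inr{G,v}\le1$. Let $\Pi$ be the spectral projection of $H$ for the eigenvalues larger than $4$. Then $\Pi\le H/4$, so $\E|\Pi v|^2\le1/4$. Also, $\inr{H^sv,v}\le4^s+|H^sv||\Pi v|$, and by Cauchy--Schwarz,
$$
\big(\E\inr{H^sv,v}\big)^2\le2\cdot16^s+\tfrac12\E|H^sv|^2 .
$$
Summing over an orthonormal eigenbasis of $\E H^s$ gives $\|\E H^s\|_{HS}^2\le2d\,16^s+m_{2s}/2$, and \eqref{eq:varH} becomes
$$
m_{2s}\le4d\,16^s+2\kappa s\,m_{2s-1}.
$$
Finally, $2\kappa sy^{2s-1}\le\frac12y^{2s}+\frac12(4\kappa s)^{2s}$ for $y\ge0$. Therefore $m_{2s}\le8d\,16^s+d(4\kappa s)^{2s}\le d(12\kappa s)^{2s}$.
\end{proof}

We use the lemma in the following form. Let $s=\lceil C\ell\rceil$, $L=12e\kappa s$ and $h(y)=y(y-L)_+$. Since $h(y)\le L^2(y/L)^{2s}$ for $y\ge0$, a large enough $C$ ensures that
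\begin{equation}\label{eq:tail}
\E\tr h(H(G))\le dL^2e^{-2s}\le\eta^2/\sqrt d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}]
The vector $F_t(G)$ is a conditional expectation of a copy of $X$, so the first claim is Jensen's inequality.

For the second, set $\Lambda=2L\tau$ and $t=\Lambda^{-1}\log(1+\eps)$, and note that $3\le\Lambda\le C\ell^{3/2}$. Fix $f_0\in\cF$ and let $f(x)=\E f_0(x+\eta G/\sqrt d)$. Then $f\in\cF$ is smooth, and
$$
f_0\le f\le f_0+\eta,\qquad0\le\nabla^2f\le(\sqrt d/\eta)I .
$$
For $0\le r\le t$ define
$$
a_r=e^{\Lambda r}\in[1,3/2],\qquad Z_r=a_rF_r(G),\qquad J_r=DF_r(G)=e^{-r}P_rH(G),\qquad\psi(r)=\E f(Z_r).
$$
The function $\psi$ is continuous, $\psi(0)=\E f(X)$ and $\psi(t)=\E f((1+\eps)F_t(G))$.

Since $F$ is Lipschitz, the first and second derivatives of $F_r$ are bounded, locally uniformly in $r>0$. We may therefore use $\partial_rF_r=(\Delta-\inr{x,\nabla})F_r$ and integrate by parts, which gives
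\begin{equation}\label{eq:psi}
\psi'(r)=\Lambda\,\E\inr{\nabla f(Z_r),Z_r}-a_r^2\,\E\tr\big(\nabla^2f(Z_r)J_r^2\big).
\end{equation}
The matrix $J_r$ is symmetric and positive, so $J_r^2\le LJ_r+h(J_r)$. This splits the last term of \eqref{eq:psi} in two. The first part is linear in $J_r$, and the integration by parts can be reversed:
$$
a_r\,\E\tr\big(\nabla^2f(Z_r)J_r\big)=\E\inr{\nabla f(Z_r),G}.
$$
For the second part, $h$ is convex and nondecreasing on $[0,\infty)$, and so $\tr h$ is convex and monotone on positive semidefinite matrices. By Jensen's inequality and \eqref{eq:tail},
$$
a_r^2\,\E\tr\big(\nabla^2f(Z_r)h(J_r)\big)\le\frac94\cdot\frac{\sqrt d}{\eta}\,\E\tr h(H(G))\le3\eta\le\Lambda\eta .
$$
Substituting in \eqref{eq:psi} and using the convexity of $f$,
$$
\psi'(r)\ge\Lambda\,\E\inr{\nabla f(Z_r),Z_r-\frac{a_r}{2\tau}G}-\Lambda\eta\ge\Lambda\Big(\psi(r)-\E f\Big(\frac{a_r}{2\tau}G\Big)-\eta\Big).
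$$
By Jensen's inequality and Lemma \ref{lem:gauss}, $\E f(a_rG/(2\tau))\le\E f(G/\tau)\le\psi(0)+\eta$. Consequently, $e^{-\Lambda r}(\psi(r)-\psi(0)-2\eta)$ is nondecreasing on $[0,t]$, and $\psi(t)\ge\psi(0)-2\eps\eta\ge\psi(0)-\eta$. Thus
$$
\E f_0(X)\le\psi(0)\le\psi(t)+\eta\le\E f_0\big((1+\eps)F_t(G)\big)+2\eta,
$$
as required.
\end{proof}

It remains to count the smoothed maps. We do so by truncating their Hermite expansions, a device used by Klivans, O'Donnell and Servedio \cite{KOS} to learn convex sets from labelled gaussian examples.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $t$ be as in Theorem \ref{thm:sandwich} and put $k=\lceil\ell/t\rceil$, so that $\ell\le k\le C\eps^{-1}\ell^{5/2}$. Let $\mathcal P\subset L_2(\gamma;\R^d)$ be the space of polynomial maps of degree at most $k$, and let $\pi$ be the orthogonal projection onto it. The dimension of $\mathcal P$ is at most $d(d+1)^k$. Hence its ball of radius $\sqrt d$ has an $\eta$-net whose cardinality $M$ satisfies
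$$
\log M\le d(d+1)^k\log(3\sqrt d/\eta)\le\exp(Ck\log(ed)).
$$

To each $Y\in\cL_d$ attach a regular $Y'\in\cL_d$ with $\E|Y-Y'|\le\eta$, and let $F^Y$ be the Brenier map of $Y'$. Then $\|F^Y\|_{L_2}\le\sqrt d$. As $P_t$ multiplies the Hermite polynomials of degree $j$ by $e^{-jt}$,
$$
\|F_t^Y-\pi F_t^Y\|_{L_2}\le e^{-kt}\sqrt d\le\eta .
$$
Assign to $Y$ a point of the net within distance $\eta$ of $\pi F^Y_t$. This defines the partition.

If $Y$ and $Z$ are in the same cell, then $\|F_t^Y-F_t^Z\|_{L_2}\le4\eta$. With $a=1+\eps$, Theorem \ref{thm:sandwich} gives
\begin{align*}
\rho(Y,aZ)&\le\rho(Y,Y')+\rho\big(Y',aF^Y_t(G)\big)+a\rho\big(F_t^Y(G),F_t^Z(G)\big)+a\rho\big(F_t^Z(G),Z'\big)+a\rho(Z',Z)\\
&\le\eta+2\eta+4a\eta+0+a\eta\le11\eta .
\end{align*}
Replacing $\eta$ by $\eta/11$ completes the proof.
\end{proof}

\section{Selecting a measure from the sample}\label{sec:select}
Once $\cL_d$ has been partitioned, the sample has to be accurate only for the finitely many functions $f_{jk}$, which are fixed in advance. Accuracy for all other convex functions comes from the partition.

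\begin{proof}[Proof of Theorem \ref{thm:cx}]
Apply Theorem \ref{thm:entropy} with parameters $\eps/4$ and $\delta$. Form the list by choosing one member of $\mathcal M$ from each cell that meets $\mathcal M$, and let $Y_*$ be the member in the cell of $X$. Then
\begin{equation}\label{eq:star}
\rho(X,aY_*)\le\delta\qquad\text{and}\qquad\rho(Y_*,aX)\le\delta .
\end{equation}

A Poincar\'e inequality implies exponential concentration \cite{GM}, so Theorem \ref{thm:KLS} gives $\|f(X)-\E f(X)\|_{\psi_1}\le C$ for every $f\in\cF$. By Bernstein's inequality and the union bound, with probability at least $1-2M^2\exp(-c\delta^2N)$,
$$
\max_{j,k}\Big|\frac1N\sum_{i=1}^Nf_{jk}(X_i)-\E f_{jk}(X)\Big|\le\delta .
$$
If $c_1$ is large enough then $c\delta^2N\ge4\log M$, and this probability is at least $1-2\exp(-c_2\eta^2N)$.

On that event $Y_*$ is admissible by \eqref{eq:star}, and so $\hat X$ is admissible as well. If $Y_j$ and $Y_k$ are both admissible, then
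$$
\rho(Y_j/a,aY_k)\le\E f_{jk}(Y_j/a)-\E f_{jk}(aY_k)+\delta\le5\delta ,
$$
that is, $\rho(Y_j,a^2Y_k)\le5a\delta$. Since $a\le9/8$,
\begin{align*}
\rho(X,a^3\hat X)&\le\rho(X,aY_*)+a\rho(Y_*,a^2\hat X)\le(1+5a^2)\delta\le\eta,\\
\rho(\hat X,a^3X)&\le\rho(\hat X,a^2Y_*)+a^2\rho(Y_*,aX)\le(5a+a^2)\delta\le\eta .
\end{align*}
Finally, $a^3\le1+\eps$, and $b\mapsto\E f(bZ)$ is nondecreasing on $[0,\infty)$ when $f$ is convex and $Z$ is centred.
\end{proof}

To pass to norms and bodies we use a standard consequence of Borell's lemma \cite[Theorem 2.4.6]{BGVV}: for a log-concave $Y$, a seminorm and $p\ge1$,
\begin{equation}\label{eq:Borell}
(\E\|Y\|^{2p})^{1/(2p)}\le C_0(\E\|Y\|^p)^{1/p}.
\end{equation}
We need two consequences of \eqref{eq:Borell}.

First, one may assume that $X\in\cL_d$. Let $\Sigma$ be the covariance of a centred log-concave $X$, and let $\hat\Sigma=n^{-1}\sum_{i\le n}X_i\otimes X_i$. Then
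$$
\E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{HS}^2\le n^{-1}\E|\Sigma^{-1/2}X|^4\le C_0^4d^2/n .
$$
For $n=\lceil Cd^2\rceil$ it follows that $\Sigma/2\le\hat\Sigma\le3\Sigma/2$ with probability at least $0.99$, and then $(2\hat\Sigma)^{-1/2}X\in\cL_d$. We condition on these $n$ points, apply $(2\hat\Sigma)^{-1/2}$ to the remaining ones, and transform the output back. The conclusions of Theorem \ref{thm:main}$(a)$ and Corollary \ref{cor:bodies} are linearly invariant, and the $n$ extra points are absorbed by the constants.

Second, if $Y\in\cL_d$ then the Lipschitz constant of any gauge satisfies
\begin{equation}\label{eq:Lip}
{\rm Lip}(\|\cdot\|)\le C\,\E\|Y\| .
\end{equation}
Indeed, write $\|x\|=\sup_{v\in V}\inr{v,x}$ with $0\in V$. As $Y$ is centred, every $v\in V$ satisfies $\E\|Y\|\ge\E\inr{v,Y}_+=\frac12\E|\inr{v,Y}|\ge c|v|$.

\begin{proof}[Proof of Theorem \ref{thm:main}$(a)$]
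Let $Y,Z\in\cL_d$ satisfy $\rho(Y,(1+\eps)Z)\le\eta$, and normalize a nonzero seminorm by $\E\|Y\|^p=1$. Set $R^p=C_0^{2p}/\eps$. Let $g(y)=y^p$ on $[0,R]$, and continue $g$ along its tangent line beyond $R$. Then $0\le y^p-g(y)\le y^{2p}/R^p$, so \eqref{eq:Borell} gives $\E g(\|Y\|)\ge1-\eps$.

The function $g(\|\cdot\|)$ is convex, and by \eqref{eq:Lip} its Lipschitz constant is at most $CpR^{p-1}\le C_1^p/\eps$. If $\eta=\eps^2C_1^{-p}$, then $1-\eps\le(1+\eps)^p\E\|Z\|^p+\eps$. Thus every seminorm satisfies
$$
(1-2\eps)\,\E\|Y\|^p\le(1+\eps)^p\,\E\|Z\|^p .
$$
Invoke Theorem \ref{thm:cx} with this $\eta$ and $\mathcal M=\cL_d$, noting that $\log(ed/\eta)\le C(p+\log(ed/\eps))$. Its conclusion holds with probability at least $0.99$ when the constant in the sample size is large enough. Apply the last display to $(X,\hat X)$ and to $(\hat X,X)$, take $p$-th roots, and replace $\eps$ by $\eps/10$.
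\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bodies}]
Let $\mathcal M$ consist of the members of $\cL_d$ that are uniform in convex bodies. Use Theorem \ref{thm:cx} with parameters $\eps/2$ and $\eta=c\eps\beta$, and let $\hat K$ be the support of $\hat X$. The convex function $f(x)=(\|x\|_{\hat K}-1-\eps/2)_+$ vanishes on $(1+\eps/2)\hat K$, and it is $C$-Lipschitz by \eqref{eq:Lip} applied to $\hat X$. Hence $\E f(X)\le C\eta$, and by Markov's inequality,
$$
\PP\big(X\notin(1+\eps)\hat K\big)\le2C\eta/\eps\le\beta .
$$
Exchanging $K$ and $\hat K$ gives the other inequality.
\end{proof}

\section{A lower bound from random slabs}\label{sec:lower}
We intersect the Euclidean ball with many random slabs, each of which removes so little volume that the sample cannot locate it. Random bodies of this type go back to Nazarov \cite{Naz}, and Eldan \cite{Eld} used a Poisson deletion process in his lower bound for volume estimation. We bias the law of the body by a power of its volume, which makes its conditional law given the sample explicit.

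\begin{proof}[Proof of Theorem \ref{thm:main}$(b)$]
We may assume that $\eps\le1/44$ and that $b=\eps d/2$ exceeds a large absolute constant. Let $q(y)=\PP(|g|>y)$ for a standard gaussian variable $g$, and set
$$
T^2=\frac{\log b}{26\eps},\qquad m=\frac{b}{q(T)} .
$$
In particular, $T\ge2$. Suppose that some $\Phi$ succeeds with probability at least $9/10$ for every symmetric convex body, using a sample of size
\begin{equation}\label{eq:Nsmall}
1\le N\le\tfrac12e^{T^2/32}=\tfrac12\,b^{1/(832\eps)} .
\end{equation}
It is enough to derive a contradiction. Note that \eqref{eq:Nsmall} and $\log b\le b$ imply $N\le e^{d/1000}$.

\emph{Step 1: the random body.} For a finite set $\omega\subset\R^d$ let
$$
\|x\|_\omega=\max\Big\{|x|,\ \max_{u\in\omega}|\inr{u,x}|/T\Big\}.
$$
Denote the unit ball of this norm by $K_\omega$, and put $v_\omega=\vol(K_\omega)/\vol(B_2^d)$. Let $\PP_0$ be the law of a Poisson process with intensity $m\gamma$. Under $\PP_0$, a point $x\in B_2^d\setminus\{0\}$ belongs to $K_\omega$ with probability $\exp(-mq(T/|x|))\ge e^{-b}$. Hence $\E_0v_\omega\ge e^{-b}$.

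Draw $\omega$ with density $v_\omega^N/\E_0v_\omega^N$ relative to $\PP_0$, and then draw $X_1,\dots,X_N$ independently and uniformly in $K_\omega$. By Jensen's inequality, the event $\mathcal E=\{v_\omega\ge e^{-b}/10\}$ satisfies
$$
\PP(\mathcal E^c)\le\frac{(e^{-b}/10)^N}{(\E_0v_\omega)^N}\le\frac1{10}.
$$
Relative to the product of $\PP_0$ and Lebesgue measure, the joint density of $\omega$ and the sample is proportional to the indicator of $\{X_1,\dots,X_N\in K_\omega\}$. Therefore, given the sample, $\omega$ is a Poisson process with intensity $m\gamma$ restricted to
$$
U=\big\{u:\max_i|\inr{u,X_i}|\le T\big\}.
$$
Let $\omega'$ be a conditionally independent copy of $\omega$ given the sample. Then $(\omega',(X_i))$ and $(\omega,(X_i))$ have the same law. Given all these objects, let $Y$ be uniform in $K_\omega$, and write $\E_Y$ for the expectation in $Y$ alone.

\emph{Step 2: what the success of $\Phi$ implies.} With probability at least $7/10$, the event $\mathcal E$ occurs and \eqref{eq:goal} holds for both $K_\omega$ and $K_{\omega'}$. Since $\|\cdot\|_{\omega'}\le1$ on $K_{\omega'}$, in that case
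$$
(1-\eps)\,\E_Y\|Y\|_{\omega'}\le\Phi\big((X_i)_{i=1}^N,\|\cdot\|_{\omega'}\big)\le1+\eps ,
$$
and so $\E_Y\|Y\|_{\omega'}\le1+3\eps$. Comparing $K_\omega$ with a centred Euclidean ball of the same volume,
$$
\E_Y|Y|\ge\frac d{d+1}\,v_\omega^{1/d}\ge1-\frac{b+4}d\ge1-\eps .
$$
The nonnegative variable $\|Y\|_{\omega'}-|Y|$ thus has conditional mean at most $4\eps$. As $|Y|\le1$, Markov's inequality gives
\begin{equation}\label{eq:low}
\PP\big(\mathcal E\cap\{\|Y\|_{\omega'}\le1+8\eps\}\big)\ge\frac7{20}.
\end{equation}

\emph{Step 3: a slab of $\omega'$ excludes $Y$.} Put $\theta=Y/|Y|$. Call $Y$ \emph{typical} if $|Y|\ge1-2\eps$ and $|\inr{\theta,X_i}|\le1/2$ for every $i$. On $\mathcal E$, the conditional law of $Y$ is at most $10e^b$ times the uniform law on $B_2^d$. By the standard bound on the measure of a spherical cap,
\begin{equation}\label{eq:typical}
\PP\big(\mathcal E\cap\{Y\text{ is not typical}\}\big)\le10e^b\big(e^{-2\eps d}+2Ne^{-d/8}\big)\le\frac1{10}.
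\end{equation}

Condition on $\omega$, on the sample and on a typical $Y$. The process $\omega'$ is still Poisson, with intensity $m\gamma$ on $U$. Let $T_1=(1+11\eps)T\le5T/4$ and
$$
V=\{u:\ T_1\le|\inr{u,\theta}|\le T_1+1/T\}.
$$
If $\omega'$ meets $V$, then $\|Y\|_{\omega'}\ge(1+11\eps)(1-2\eps)>1+8\eps$. Using $q(T)\le\sqrt{2/\pi}\,T^{-1}e^{-T^2/2}$,
$$
m\gamma(V)\ge b\exp\Big(-\frac{(T_1+1/T)^2-T^2}2\Big)\ge b\,e^{-2-13\eps T^2}=e^{-2}\sqrt b .
$$
For $u\in V$ we have $|\inr{u,\theta}\inr{\theta,X_i}|\le3T/4$. Under $\gamma$, the remainder $\inr{u,X_i}-\inr{u,\theta}\inr{\theta,X_i}$ is a centred gaussian variable of variance at most $1$, independent of $\inr{u,\theta}$. Thus, by \eqref{eq:Nsmall},
$$
\gamma(V\cap U)\ge\gamma(V)\big(1-Nq(T/4)\big)\ge\gamma(V)\big(1-Ne^{-T^2/32}\big)\ge\gamma(V)/2 .
$$
The conditional probability that $\omega'$ misses $V$ is therefore at most $\exp(-e^{-2}\sqrt b/2)\le1/10$. Together with \eqref{eq:typical}, this bounds the probability in \eqref{eq:low} by $1/5$, a contradiction.
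\end{proof}

\section{Concluding Remarks}
The full strength of Theorem \ref{thm:KLS} affects only the power of the logarithm in Theorem \ref{thm:main}. With Klartag's earlier bound \cite{Kla} of $C\log n$ on the Poincar\'e constant in dimension $n$, each of $L$ and $\tau$ grows by a factor of at most $C\sqrt\ell$, and Part $(a)$ holds with $7/2$ in place of $5/2$.

For fixed $p$ and a small fixed $\eps$, our lower bound is polynomial in $d$ and our upper bound is quasi-polynomial. We have not closed that gap. We suspect that $d^{C/\eps}$ points suffice when $p=1$, but proving this would require a description of the smoothed map that is more economical than its Hermite expansion. We make no claim that the dependence on $p$ is optimal. Finally, the procedure searches a list whose length may be exponential in the sample size, and we do not know whether its guarantee can be achieved in quasi-polynomial time.

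\end{document}
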